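\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\prox}{\operatorname{prox}}

\title{The Proximal Method of Multipliers without Saddle Points:\\ Asymptotic Expansions of Semialgebraic Nonexpansive Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper describes the iterates of the proximal method of multipliers when the Lagrangian need not have a saddle point. The main result concerns an arbitrary semialgebraic maximal monotone operator on $\R^d$ and the inexact proximal point algorithm with bounded parameters $c_k$. Let $t_k=c_0+\dots+c_{k-1}\to\infty$. We prove that the iterates equal, up to a bounded remainder, a finite linear combination of rational powers of $t_k,\log t_k,\log\log t_k,\dots$, with at most $d$ nested logarithms. The combination depends only on the operator. The same expansion holds for every semialgebraic map that is nonexpansive in some norm. It proves the cosmic convergence conjecture for these maps, and it reduces the $O(\log k)$ error in the Bewley--Kohlberg expansion to $O(1)$.

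The remainder need not converge. We give a second-order cone program with a compact solution set and no duality gap on which the primal iterates of the proximal method of multipliers oscillate forever. We then give a parameter rule under which the primal iterates converge on every semialgebraic convex problem that has a solution.
\end{abstract}

\section{Introduction}
This article is concerned with the long-run behavior of the proximal method of multipliers for the problem
\begin{equation}\label{min}
 \min_{x\in\R^n} F(x):=f(x)+\phi(Ex). \tag{$\mathcal P$}
\end{equation}
Here, $f\colon\R^n\to\R$ is convex and continuously differentiable, $\phi\colon\R^m\to\R\cup\{+\infty\}$ is proper, closed and convex, and $E$ is linear. We assume throughout that $f$ and $\phi$ are semialgebraic. This covers linear, quadratic, second-order cone and semidefinite programs, as well as $\ell^1$ and total variation regularization.

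The method is due to Rockafellar \cite{Rock76b}. Takeuchi \cite{Takeuchi} developed it for \eqref{min} in the form
\begin{equation}\label{pmm}
\left\{\begin{array}{l}
 x_{k+1}\approx\displaystyle\arg\min_x\Big(L_{c_k}(x,\lambda_k)+\frac1{2c_k}\|x-x_k\|^2\Big),\\[6pt]
 \lambda_{k+1}=\lambda_k+c_k\big(Ex_{k+1}-\prox_{\phi/c_k}(Ex_{k+1}+\lambda_k/c_k)\big),
\end{array}\right.
\end{equation}
where $L_c$ is Fortin's augmented Lagrangian. The purpose of the proximal term is to make $x_k$ converge even when the solution is not unique. This is proved in \cite[Thm.~3.1]{Takeuchi} under two relative interior conditions, whose role is to supply a saddle point of the Lagrangian.

\medskip\noindent
\textbf{Problems without saddle points}

A saddle point fails to exist if the problem is infeasible or unbounded, if there is a duality gap, or if one of the optimal values is not attained. The last case occurs for solvable conic programs without a strictly feasible point. The iteration \eqref{pmm} remains well defined in all these cases. It is the proximal point algorithm for a maximal monotone operator without zeros, and so $z_k=(x_k,\lambda_k)$ is unbounded \cite{Rock76a}. For exact steps with constant $c_k$, Pazy's theorem \cite{Pazy} adds that $z_k=kv+o(k)$ for some vector $v$.

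This leaves the basic questions open, particularly when $v=0$. How fast do the iterates diverge, and do they have a limiting direction? Do the primal iterates still converge when \eqref{min} has a solution?

\medskip\noindent
\textbf{Contributions}

We answer these questions as follows.
\begin{enumerate}
\item We determine the iterates up to a bounded term. For every semialgebraic maximal monotone operator on $\R^d$, the proximal point algorithm with bounded parameters and summable errors satisfies
\begin{equation}\label{intro:exp}
 z_k=p_0(t_k)+p_1(\log t_k)+p_2(\log\log t_k)+\dots+p_d(\log_d t_k)+O(1)
\end{equation}
as $t_k=c_0+\dots+c_{k-1}\to\infty$ (Theorem~\ref{thm:main}). Each $p_j$ is a finite sum of rational powers with vector coefficients, and it depends only on the operator. The result is valid for accretive operators and nonexpansive maps in any norm. Logarithms of every depth occur (Example~\ref{ex:tower}). The consequences for \eqref{pmm} are collected in Theorem~\ref{thm:pmm}.
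\item We show that the primal iterates of \eqref{pmm} need not converge, even for a second-order cone program with a compact solution set and no duality gap (Theorem~\ref{thm:osc}). They move back and forth along the solution set like the cosine of a multiple of $\log t_k$. Thus the remainder in \eqref{intro:exp} cannot in general be replaced by a convergent sequence.
\item We show that convergence is restored if the proximal weight is fixed and $c_k$ grows faster than every power of $k$ (Theorem~\ref{thm:rule}). It is then enough that \eqref{min} has a solution.
\end{enumerate}

The closest predecessor of \eqref{intro:exp} is a theorem of Bewley and Kohlberg \cite{BK}. They expanded the iterates of the Shapley operator of a finite stochastic game in fractional powers of $k$, with an error $O(\log k)$. The idea of solving the recursion approximately in a field of Puiseux series is theirs, and Proposition~\ref{prop:puiseux} is the counterpart of their theorem for semialgebraic accretive operators. The further ingredient here is a limit operator that governs the error in logarithmic time. Until a zero appears, each passage to this limit adds a translation symmetry to the graph, which forces the expansion to terminate.

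A bounded remainder was obtained for piecewise affine maps by Kohlberg \cite{Kohlberg}; in that case only the linear term is present. Bolte, Gaubert and Vigeral \cite{BGV} proved the convergence of $z_k/k$ for definable nonexpansive maps. Bauschke, Douglas and Moursi \cite{BDM} conjectured that $z_k/\|z_k\|$ converges for every fixed-point-free nonexpansive map of a Euclidean space, which is called \emph{cosmic convergence}. Ryu \cite{Ryu} disproved this in general. Corollary~\ref{cor:cosmic} shows that it is true for semialgebraic maps.

In optimization, the linear term is the basis of infeasibility detection \cite{BGSB}. Objective values and feasibility on pathological problems are studied in \cite{RLY} for Douglas--Rachford splitting and ADMM, and in \cite{ACT} for the augmented Lagrangian method. The proof of our parameter rule uses a summability argument of the kind familiar from proximal penalty methods \cite{ACP}.

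Section~2 collects the tools. Section~3 proves the expansion \eqref{intro:exp}, and Section~4 treats the proximal method of multipliers.

\section{Preliminaries}
In Sections~\ref{sec:accretive} and~\ref{sec:ppa}, $\|\cdot\|$ is an arbitrary norm on $\R^d$. Elsewhere it is the Euclidean norm, with inner product $(\cdot,\cdot)$. We identify a set-valued operator with its graph. We write $\log_0t=t$ and $\log_{j+1}t=\log(\log_jt)$.

\subsection{The Lagrangian and the Moreau envelope}
The Lagrangian of \eqref{min} is $L(x,\lambda)=f(x)+(\lambda,Ex)-\phi^*(\lambda)$. Its saddle points are the zeros of the maximal monotone operator
\begin{equation*}
 T_L(x,\lambda)=\{\nabla f(x)+E^\top\lambda\}\times\big(\partial\phi^*(\lambda)-Ex\big);
\end{equation*}
see \cite[Sect.~3]{Takeuchi}. For $c>0$, the Moreau envelope is $\phi_c(y)=\min_u(\phi(u)+\frac c2\|u-y\|^2)$, and the minimizer is $\prox_{\phi/c}(y)$. We put
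\begin{equation*}
 L_c(x,\lambda)=f(x)+\phi_c(Ex+\lambda/c)-\tfrac1{2c}\|\lambda\|^2,\qquad F_c(x)=f(x)+\phi_c(Ex).
\end{equation*}
The functions $F_c$ are finite and convex, and they increase pointwise to $F$ as $c\to\infty$. A \emph{solution} of \eqref{min} is a minimizer at which $F$ is finite, and $F^\ast$ denotes the optimal value.

\subsection{Accretive operators and the proximal point algorithm}\label{sec:accretive}
An operator $T\subset\R^d\times\R^d$ is \emph{accretive} if
\begin{equation}\label{accretive}
 \|z-z'\|\le\|z-z'+c(v-v')\|\qquad\text{for all }(z,v),(z',v')\in T,\ c>0.
\end{equation}
It is \emph{$m$-accretive} if, in addition, $I+T$ is surjective. In that case $T$ is closed, and $J_{cT}=(I+cT)^{-1}$ is a nonexpansive map defined on all of $\R^d$ for every $c>0$ \cite[Ch.~3]{Barbu}. For the Euclidean norm, $m$-accretive means maximal monotone. If $N\colon\R^d\to\R^d$ is nonexpansive, then $I-N$ is $m$-accretive.

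We call $\{z_k\}$ a \emph{proximal sequence} for $T$ if
\begin{equation}\label{ppa}
 \|z_{k+1}-J_{c_kT}(z_k)\|\le\epsilon_k,
\end{equation}
where the parameters satisfy
\begin{equation}\label{param}
 c_k>0,\qquad \bar c:=\sup_kc_k<\infty,\qquad t_k:=\sum_{j<k}c_j\to\infty,\qquad\sum_k\epsilon_k<\infty .
\end{equation}
If $(\hat z_k,\hat v_k)$ is any sequence in $T$, then $\hat z_{k+1}=J_{c_kT}(\hat z_{k+1}+c_k\hat v_{k+1})$. This gives the comparison estimate
\begin{equation}\label{compare}
 \|z_{k+1}-\hat z_{k+1}\|\le\|z_k-\hat z_k\|+\epsilon_k+\|\hat z_{k+1}-\hat z_k+c_k\hat v_{k+1}\|.
\end{equation}

\subsection{Semialgebraic sets and Puiseux series}\label{sec:sa}
A set is \emph{semialgebraic} if it is a finite union of sets described by finitely many polynomial equations and inequalities. A function or an operator is semialgebraic if its graph is. We use the following standard facts \cite{BPR,vdD}.

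\smallskip\noindent
\textbf{Elimination.} A set defined from semialgebraic sets by a first-order formula is semialgebraic. In particular, $T_L$ and $(c,x)\mapsto F_c(x)$ are semialgebraic.

\smallskip\noindent
\textbf{Puiseux expansion.} The germs at $t=+\infty$ of real semialgebraic functions form a real closed field $\K$, ordered by eventual comparison. Each $g\in\K$ has a convergent expansion $\sum_{j\le j_0}g_jt^{j/n_0}$ for some positive integer $n_0$, and the expansion may be differentiated term by term. We write $\deg g$ for the largest exponent that occurs, with $\deg0=-\infty$. The degree of a vector or matrix is the largest degree of its entries. The operator $D=t\,d/dt$ satisfies
\begin{equation}\label{euler}
 \deg g\le\beta\quad\Longrightarrow\quad \deg Dg\le\beta\quad\text{and}\quad\deg(Dg-\beta g)<\beta .
\end{equation}

\noindent
\textbf{Transfer.} Let $\Gamma_t\subset\R^{s}$ be a semialgebraic family of closed sets. The germs $g$ with $g(t)\in\Gamma_t$ for large $t$ form a closed semialgebraic subset of $\K^{s}$.

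\smallskip\noindent
\textbf{Geometry over $\K$.} A nonempty semialgebraic set $M\subset\K^s$ is a finite union of $C^3$ cells. Its boundary has dimension less than $s$, and $\dim(\overline M\setminus M)<\dim M$. A bounded semialgebraic function on an interval has one-sided limits. The mean value theorem and Taylor's formula hold for semialgebraic functions of the required smoothness.

\smallskip\noindent
\textbf{Logarithms.} A real function of $t$ obtained by composing semialgebraic maps and the logarithm is monotone for large $t$. This follows from Wilkie's theorem \cite{Wilkie}.

\smallskip
For $a\in\K^s$ and rational $\beta$, we call $\{b\in\K^s\mid\deg(b-a)\le\beta\}$ the \emph{ball} with center $a$ and radius $\beta$. A ball is convex, and each of its points is a center.

\section{The proximal point algorithm without zeros}\label{sec:ppa}
Let $\mathcal Q$ be the space of finite sums $p(t)=\sum_\alpha t^\alpha e_\alpha$ with $e_\alpha\in\R^d$ and rational exponents $\alpha\in(0,1]$. Our main theorem is the following.

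\begin{theorem}\label{thm:main}
Let $T$ be a semialgebraic $m$-accretive operator on $\R^d$. There exist unique $p_0,\dots,p_d\in\mathcal Q$ such that the function
\begin{equation*}
 \Phi(t)=\sum_{j=0}^dp_j(\log_jt)
\end{equation*}
has the following properties.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item Every proximal sequence for $T$ satisfies $z_k=\Phi(t_k)+O(1)$.
\item If $T=I-N$ with $N$ nonexpansive, then $N^k(z)=\Phi(k)+O(1)$ for every $z\in\R^d$.
\item If $T$ has a zero, then $\Phi=0$. Otherwise, $J_{tT}(0)=t^\alpha u+o(t^\alpha)$ for some $u\ne0$ and some rational $\alpha\in(0,1]$, and the leading term of $p_0$ is $(t/\alpha)^\alpha u$.
\end{enumerate}
\end{theorem}

In view of \eqref{compare}, we look for a curve that solves $\dot z\in-T(z)$ up to an integrable error. We first reach the error $O(1/t)$, which just fails to be integrable. We then subtract the curve obtained and pass to the time $\log t$. This produces a new semialgebraic operator, and the construction is repeated.

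\subsection{Approximate solutions in Puiseux series}
A positive exponent in the rescaled error can always be lowered by one resolvent step. The difficulty is that the successive exponents might accumulate, with unbounded denominators. The next lemma shows that the problem becomes linear near such an accumulation point. Its bound on second derivatives uses an argument of Yomdin and Gromov; compare \cite{KP}.

\begin{lemma}\label{lem:flat}
Let $\Gamma\subset\K^{2d}$ be closed and semialgebraic. Let $B_1\supset B_2\supset\cdots$ be balls that all meet $\Gamma$ and whose radii $\beta_i$ decrease strictly to $\beta_\infty\in\R$. Then there exist $r\ge0$, $a\in\K^{2d}$, $A\in\K^{2d\times r}$ with $\deg A\le0$, and a rational $\bar\beta$, such that the set
\begin{equation*}
 \mathcal A=\{a+A\eta\mid\eta\in\K^r,\ \deg\eta\le\bar\beta\}
\end{equation*}
meets every $B_i$, and every point of $\mathcal A$ differs from some point of $\Gamma$ by a vector of degree less than $\beta_\infty$.
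\end{lemma}

\begin{proof}
Among the semialgebraic subsets of $\Gamma$ that meet every $B_i$, choose a set $M$ of least dimension $r$. The balls are nested. Hence, whenever $M$ is divided into finitely many semialgebraic pieces, one piece meets every $B_i$. That piece has dimension $r$ and may replace $M$. If $r=0$, we may thus assume that $M$ is a point, and we take $\mathcal A=M$.

Let $r\ge1$. We first replace $M$ by a $C^3$ cell. Next, we divide it according to which $r\times r$ minor of a basis of the tangent space has the largest absolute value. We permute the coordinates so that, on the piece retained, this minor belongs to the first $r$ coordinates, and we decompose into cells again. We arrive at
\begin{equation*}
 M=\{(\xi,G(\xi))\mid\xi\in U\},
\end{equation*}
where $U\subset\K^r$ is open and $G$ is of class $C^3$. The first partial derivatives of $G$ are, up to sign, ratios of minors to the largest minor, and so they lie in $[-1,1]$. Let $\pi$ be the projection onto the first $r$ coordinates.

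Choose a closed semialgebraic set $Z\subset\K^r$ of dimension less than $r$ that contains the boundary of $U$ and such that all third partial derivatives of $G$ have locally constant sign on $U\setminus Z$. The set $M'=\overline M\cap\pi^{-1}(Z)$ is contained in $\Gamma$ and has dimension less than $r$. By minimality, it misses some ball $B_h$. We claim that
\begin{equation}\label{inside}
 \pi(B_h)\subset U\setminus Z .
\end{equation}
Take $(\xi,G(\xi))\in M\cap B_h$, so that $\xi\in U\setminus Z$, and let $\xi'\in\pi(B_h)$. Suppose that the segment from $\xi$ to $\xi'$ meets $Z$, and let $\xi''$ be its first point in $Z$. Then $[\xi,\xi'')\subset U$. By the bound on the first derivatives, $G$ has a limit at $\xi''$ along the segment, and this limit differs from $G(\xi)$ by a vector of degree at most $\beta_h$. We obtain a point of $M'\cap B_h$, which is impossible. Thus the segment lies in $U\setminus Z$, and \eqref{inside} follows.

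Now let $g$ be a first partial derivative of a component of $G$, and let $\xi\in\pi(B_h)$. Consider the segment in the $j$-th coordinate direction with midpoint $\xi$ and half-length $t^{\beta_h}$. It lies in $\pi(B_h)$. By \eqref{inside}, $\partial_j^2g$ has constant sign on it, so $\partial_jg$ is monotone there. Hence $|\partial_jg|\ge|\partial_jg(\xi)|$ on one half of the segment. Since $|g|\le1$, the mean value theorem gives $|\partial_jg(\xi)|\le2t^{-\beta_h}$. Thus all second derivatives of $G$ have degree at most $-\beta_h$ on $\pi(B_h)$.

Since $\beta_h>\beta_\infty$, we can choose $i_0>h$ such that $\bar\beta:=\beta_{i_0}$ satisfies $2\bar\beta-\beta_h<\beta_\infty$. Let $a\in M\cap B_{i_0}$, and let $A$ be the Jacobian of $\xi\mapsto(\xi,G(\xi))$ at $\pi(a)$. By Taylor's formula, the points of $M$ and $\mathcal A$ above the same $\xi\in\pi(B_{i_0})$ differ by a vector of degree at most $2\bar\beta-\beta_h$. Since $M\subset\Gamma$ meets every $B_i$, both assertions follow.
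\end{proof}

\begin{proposition}\label{prop:puiseux}
Let $T$ be semialgebraic and $m$-accretive. There exist $\gamma,w\in\K^d$ such that
\begin{equation}\label{approx}
 w(t)\in tT(\gamma(t))\quad\text{for large }t,\qquad \deg(D\gamma+w)\le0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Gamma\subset\K^{2d}$ be the set of pairs $\omega=(\gamma,w)$ with $w(t)\in tT(\gamma(t))$ for large $t$. It is nonempty, closed and semialgebraic. The map $R(\omega)=D\gamma+w$ is $\R$-linear on $\K^{2d}$ and does not increase degrees. We make two observations.

\emph{A positive degree of $R$ on $\Gamma$ can be lowered.} Let $\omega\in\Gamma$ and $\beta=\deg R(\omega)>0$. Put
\begin{equation*}
 \gamma'=J_{(t/\beta)T}(\gamma-D\gamma/\beta),\qquad w'=\beta(\gamma-\gamma')-D\gamma .
\end{equation*}
Then $\omega'=(\gamma',w')\in\Gamma$. Since $\gamma=J_{(t/\beta)T}(\gamma+w/\beta)$, nonexpansiveness gives $\deg(\gamma'-\gamma)\le\beta$. By \eqref{euler}, $R(\omega')=(D-\beta)(\gamma'-\gamma)$ has degree less than $\beta$.

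\emph{If $\omega,\omega'\in\Gamma$ and both $R(\omega)$ and $R(\omega')$ have degree at most $\beta>0$, then $\deg(\omega-\omega')\le\beta$.} Let $\delta=\gamma-\gamma'$, so that $w-w'=-D\delta+O(t^\beta)$. If $\alpha=\deg\delta$ exceeded $\beta$, then \eqref{accretive} and \eqref{euler} would give $\|\delta\|\le\|\delta+(w-w')/\alpha\|=o(t^\alpha)$, which is absurd. Hence $\delta$ and $w-w'$ have degree at most $\beta$.

Suppose now that $\deg R>0$ everywhere on $\Gamma$, and let $\beta_\infty=\inf_\Gamma\deg R\ge0$. By the first observation, the infimum is not attained. Choose $\omega_i\in\Gamma$ such that $\beta_i=\deg R(\omega_i)$ decreases strictly to $\beta_\infty$. Let $B_i$ be the ball with center $\omega_i$ and radius $\beta_i$. These balls are nested by the second observation, and $\deg R\le\beta_i$ on $B_i$. Let $a$, $A$ and $\mathcal A$ be given by Lemma~\ref{lem:flat}.

All exponents in $a$ and $A$ belong to $\Lambda=n_0^{-1}\mathbb Z$ for some $n_0$. Fix $i$ so large that $(\beta_\infty,\beta_i]\cap\Lambda=\emptyset$, and take $a+A\eta\in\mathcal A\cap B_i$. Deleting the terms of $\eta$ with negative exponents keeps this point in $\mathcal A\cap B_i$, so we may assume that $\eta$ has finitely many terms. Write $\eta=\eta'+\eta''$, where $\eta'$ collects the terms with exponents in $\Lambda$.

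All exponents of $R(a+A\eta')$ lie in $\Lambda$, and no exponent of $R(A\eta'')$ does. There is therefore no cancellation between these two series. Their sum has degree at most $\beta_i$, so $\deg R(a+A\eta')\le\beta_i$. By the choice of $i$, this degree is at most $\beta_\infty$. Finally, $a+A\eta'\in\mathcal A$ differs from some $\omega\in\Gamma$ by a vector of degree less than $\beta_\infty$. Then $\deg R(\omega)\le\beta_\infty$, although the infimum is not attained. This contradiction completes the proof.
\end{proof}

Fix $\gamma$ and $w$ as in \eqref{approx}, and let $p$ be the sum of the finitely many terms of $\gamma$ with positive exponents. We call $p$ the \emph{drift} of $T$.

\begin{lemma}\label{lem:lead}
The drift belongs to $\mathcal Q$, and it vanishes if and only if $T$ has a zero. If $p$ has the leading term $t^\alpha e$, then $J_{(t/\alpha)T}(0)=t^\alpha e+o(t^\alpha)$.
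\end{lemma}

\begin{proof}
If $p=0$, then $\gamma(t)$ converges and $w(t)/t\to0$. Since $T$ is closed, the limit of $\gamma(t)$ is a zero. Suppose that $p$ has the leading term $t^\alpha e$. Then $\gamma+w/\alpha=o(t^\alpha)$ and $\gamma=J_{(t/\alpha)T}(\gamma+w/\alpha)$, which gives the last assertion. For every $(z,v)\in T$ we have $\|J_{cT}(0)-z\|\le\|z+cv\|$. This shows that $\alpha\le1$ and that $v\ne0$.
\end{proof}

\subsection{The limit operator in logarithmic time}
With the substitution $z=p(t)+y$ and $s=\log t$, the inclusion $\dot z\in-T(z)$ becomes $dy/ds\in-T^t(y)$, where
\begin{equation}\label{Tt}
 T^t=\big\{\big(z-p(t),\,t(v+\dot p(t))\big)\ \big|\ (z,v)\in T\big\}.
\end{equation}
Each $T^t$ is $m$-accretive. By \eqref{approx}, $T^t$ contains the point $(\gamma-p,\,w+Dp)(t)$, which stays bounded as $t\to\infty$.

\begin{lemma}\label{lem:limit}
There exist a semialgebraic $m$-accretive operator $T^\infty$ and $\kappa>0$ such that, for all large $t$,
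\begin{equation}\label{rate}
 \|J_{T^t}(u)-J_{T^\infty}(u)\|\le t^{-\kappa}\qquad\text{whenever }\|u\|\le t^\kappa .
\end{equation}
Every point of $T^\infty$ is a limit of points of $T^t$ as $t\to\infty$, and every cluster point of such points belongs to $T^\infty$.
\end{lemma}

\begin{proof}
Since $T^t$ contains a bounded point, the semialgebraic curve $t\mapsto J_{T^t}(u)$ is bounded at infinity for each $u$. It therefore has a limit $J(u)$. The map $J$ is semialgebraic, and the convergence is uniform on bounded sets because all the maps are nonexpansive. Put $T^\infty=\{(J(u),u-J(u))\mid u\in\R^d\}$. The assertions about limits follow from the same parametrization of $T^t$. In particular, $T^\infty$ inherits \eqref{accretive}, and $I+T^\infty$ is surjective by construction.

For $\rho\ge1$, let $\theta(\rho)$ be the infimum of all $\theta\ge1$ such that $|J_{T^t}(u)-J(u)|\le1/\rho$ whenever $t\ge\theta$ and $|u|\le\rho$. Here $|\cdot|$ is the Euclidean norm. The function $\theta$ is finite and semialgebraic, so $\theta(\rho)<\rho^b$ for some $b>0$ and all large $\rho$. Taking $\rho=t^{1/b}$ yields \eqref{rate} for any $\kappa\in(0,1/b)$.
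\end{proof}

The next lemma is the reason why the expansion is finite. For an $m$-accretive operator $T$, let
\begin{equation*}
 \lin T=\{\ell\in\R^{2d}\mid T+\R\ell=T\}
\end{equation*}
be the linear space of translation symmetries of its graph. The map $(z,v)\mapsto z+v$ is injective on $T$, so $\lin T$ contains no vector $(e,-e)$ with $e\neq0$. Consequently,
\begin{equation}\label{dimlin}
 \dim\lin T\le d .
\end{equation}

\begin{lemma}\label{lem:sym}
Either $T^\infty$ has a zero, or $\dim\lin T^\infty>\dim\lin T$.
\end{lemma}

\begin{proof}
Let $V_1=\{a\mid(a,0)\in\lin T\}$, and let $V_2$ be the projection of $\lin T$ onto the second factor. Then $\dim V_1+\dim V_2=\dim\lin T$. By \eqref{Tt}, $\lin T^t$ contains $V_1\times\{0\}$, and it contains $(a/t,b)$ for every $(a,b)\in\lin T$. Passing to the limit by Lemma~\ref{lem:limit}, we obtain
\begin{equation*}
 V_1\times V_2\subset\lin T^\infty .
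\end{equation*}
In particular, $V_1\cap V_2=\{0\}$. It remains to find either a zero of $T^\infty$ or a symmetry outside $V_1\times V_2$.

Let $e_0$ be the coefficient of $t$ in $p$ if this coefficient belongs to $V_1$, and let $e_0=0$ otherwise. Put $q(t)=p(t)-te_0$. Since $(e_0,0)\in\lin T$, we have
\begin{equation}\label{Tq}
 T^t=\big\{\big(z-q(t),\,t(v+e_0+\dot q(t))\big)\ \big|\ (z,v)\in T\big\}.
\end{equation}
Suppose first that $q=0$. The bounded points of $T^t$ then give, in the limit, a point $(z,-e_0)\in T$. Hence $(z,0)\in T^t$ for all $t$, and $z$ is a zero of $T^\infty$.

Suppose next that $q$ has the leading term $t^\alpha e$. We use a shift of time. Fix $h\in\R$ and put $t'=t-ht^{1-\alpha}/\alpha$. As $t\to\infty$,
\begin{equation*}
 t'/t\to1,\qquad q(t)-q(t')\to he,\qquad t'\big(\dot q(t')-\dot q(t)\big)\to(1-\alpha)he .
\end{equation*}
Given $(y,u)\in T^\infty$, choose $(y_t,u_t)\in T^t$ converging to it. By \eqref{Tq},
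\begin{equation*}
 \Big(y_t+q(t)-q(t'),\ \frac{t'}{t}u_t+t'\big(\dot q(t')-\dot q(t)\big)\Big)\in T^{t'} .
\end{equation*}
The limit $(y+he,\,u+(1-\alpha)he)$ belongs to $T^\infty$. Thus $(e,(1-\alpha)e)\in\lin T^\infty$.

This vector is not in $V_1\times V_2$. Indeed, if $\alpha=1$, then $e\notin V_1$ by the choice of $e_0$. If $\alpha<1$, membership would imply $e\in V_1\cap V_2=\{0\}$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $S_0=T$ and $S_{j+1}=(S_j)^\infty$. By Lemma~\ref{lem:sym} and \eqref{dimlin}, one of $S_0,\dots,S_{d+1}$ has a zero. Let $S_l$ be the first such operator. Let $p_j$ be the drift of $S_j$ for $j<l$, and let $p_j=0$ for $j\ge l$. Assertion (iii) then follows from Lemma~\ref{lem:lead}.

Put $\Phi_l=0$ and $\Phi_j(t)=p_j(t)+\Phi_{j+1}(\log t)$ for $j<l$, so that $\Phi_0=\Phi$. All exponents are at most one. Hence $\Phi_j=O(t)$, $\dot\Phi_j=O(1)$, and $\ddot\Phi_j$ is integrable at infinity.

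By downward induction on $j$, we construct a bounded curve $y_j$ and an integrable curve $r_j$, defined for large $t$, such that
\begin{equation}\label{curve}
 \big(\Phi_j(t)+y_j(t),\ -\dot\Phi_j(t)+r_j(t)\big)\in S_j .
\end{equation}
Both curves will be compositions of semialgebraic maps and logarithms. Their coordinates are therefore eventually monotone, and in particular $r_j(t)\to0$.

For $j=l$, we take $y_l$ to be a fixed zero of $S_l$ and $r_l=0$. Let $j<l$, and let $(Y(t),W(t))\in S_{j+1}$ be the point \eqref{curve} with index $j+1$, evaluated at $\log t$. Its norm is $O(\log t)$, and $Y=J_{S_{j+1}}(Y+W)$. Hence \eqref{rate} gives
\begin{equation*}
 \delta(t):=J_{(S_j)^t}\big(Y(t)+W(t)\big)-Y(t)=O(t^{-\kappa})
\end{equation*}
for some $\kappa>0$. We have $(Y+\delta,\,W-\delta)\in(S_j)^t$. By \eqref{Tt}, this is \eqref{curve} with
\begin{equation*}
 y_j(t)=y_{j+1}(\log t)+\delta(t),\qquad r_j(t)=\frac{r_{j+1}(\log t)-\delta(t)}{t}.
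\end{equation*}
The first curve is bounded and the second is integrable, which completes the induction.

Let $(\hat z(t),\hat v(t))\in T$ be the curve \eqref{curve} for $j=0$. For large $k$,
\begin{equation*}
 \|\hat z(t_{k+1})-\hat z(t_k)+c_k\hat v(t_{k+1})\|\le\bar c\int_{t_k}^{t_{k+1}}\|\ddot\Phi(t)\|\,dt+\|y_0(t_{k+1})-y_0(t_k)\|+c_k\|r_0(t_{k+1})\|.
\end{equation*}
All three terms are summable in $k$. For the second, we use that the coordinates of $y_0$ are bounded and monotone. For the third, we use that the absolute values of the coordinates of $r_0$ are integrable and nonincreasing. By \eqref{compare}, $z_k-\hat z(t_k)$ is bounded, which proves (i).

If $T=I-N$, then $\hat z(k+1)-N(\hat z(k))=\hat z(k+1)-\hat z(k)+\hat v(k)$. These vectors are absolutely summable for the same reasons. Since $N$ is nonexpansive, (ii) follows.

Finally, the functions $(\log_jt)^\alpha$ with $\alpha>0$ are unbounded and have pairwise different orders of growth. Hence (i) determines $p_0,\dots,p_d$ uniquely.
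\end{proof}

\subsection{Consequences and an example}
\begin{corollary}\label{cor:cosmic}
Let $N\colon\R^d\to\R^d$ be semialgebraic and nonexpansive in some norm, and suppose that $N$ has no fixed point. Then there exist $e\ne0$ and a rational $\alpha\in(0,1]$ such that $k^{-\alpha}N^k(z)\to e$ for every $z$. In particular, $N^k(z)/\|N^k(z)\|$ converges.
\end{corollary}

\begin{proof}
Combine (ii) and (iii) of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The Shapley operator $N$ of a zero-sum stochastic game with $d$ states and finitely many actions is semialgebraic and nonexpansive in the maximum norm. The value of the $k$-stage game with total payoff is $N^k(0)$. Theorem~\ref{thm:main} determines it up to $O(1)$, in place of the error $O(\log k)$ in \cite{BK}.
\end{remark}

The bound $d$ on the number of nested logarithms cannot be lowered by more than one.

\begin{example}\label{ex:tower}
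On $\Omega=[4,\infty)^d$, let $\rho_j(z)=(z_1\cdots z_j)^{-2}$ and $G_j(z)=-\rho_j(z)z_j$, where the subscripts denote coordinates. The Jacobian of $G$ is triangular, with $\partial_jG_j=\rho_j$ and $\partial_iG_j=2\rho_jz_j/z_i$ for $i<j$. Divide the $(i,j)$ entry of its symmetric part by $\sqrt{\rho_i\rho_j}$. The resulting matrix has unit diagonal, and its entry for $i<j$ is $(z_i\cdots z_{j-1})^{-1}\le4^{i-j}$. It is diagonally dominant, so $G$ is monotone on $\Omega$.

The sum $T$ of $G$ and the normal cone operator of $\Omega$ is thus semialgebraic and maximal monotone. For large $t$, the curve
\begin{equation*}
 \Phi(t)=\big(\sqrt{2t},\ \sqrt{\log t},\ \sqrt{\log\log t},\ \dots,\ \sqrt{\log_{d-1}t}\,\big)
\end{equation*}
lies in $\Omega$ and solves $\dot z=-G(z)$. Since $\ddot\Phi$ is integrable, \eqref{compare} shows that it is the expansion of $T$.
\end{example}

\section{The proximal method of multipliers without saddle points}
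In Algorithm~\ref{alg:1}, we allow the proximal parameter $\tau_k$ to differ from the penalty parameter $c_k$. The choice $\tau_k=c_k$ gives the method \eqref{pmm}, with the weakest of the stopping criteria in \cite{Takeuchi}.

\begin{algorithm}
\caption{The proximal method of multipliers with separate parameters}\label{alg:1}
\begin{algorithmic}[1]
\STATE Fix $(x_0,\lambda_0)$, parameters $c_k,\tau_k>0$ and summable tolerances $\epsilon_k\ge0$. Set $k=0$.
\STATE Find $x_{k+1}$ such that $g_k:=\nabla_xL_{c_k}(x_{k+1},\lambda_k)+(x_{k+1}-x_k)/\tau_k$ satisfies $\|g_k\|\le\epsilon_k/\tau_k$.
\STATE Set $y_{k+1}=\prox_{\phi/c_k}(Ex_{k+1}+\lambda_k/c_k)$ and $\lambda_{k+1}=\lambda_k+c_k(Ex_{k+1}-y_{k+1})$.
\STATE Increase $k$ by one and go to Step 2.
\end{algorithmic}
\end{algorithm}

The optimality condition for $y_{k+1}$ and the formula for the gradient of the Moreau envelope give
\begin{equation}\label{kkt}
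 \lambda_{k+1}\in\partial\phi(y_{k+1}),\qquad g_k=\nabla f(x_{k+1})+E^\top\lambda_{k+1}+(x_{k+1}-x_k)/\tau_k .
\end{equation}
Write $z_k=(x_k,\lambda_k)$. For $\tau_k=c_k$, \eqref{kkt} says that $z_{k+1}=J_{c_kT_L}(z_k+(c_kg_k,0))$. Hence \eqref{ppa} holds with $T=T_L$, as in \cite[Prop.~3.1]{Takeuchi}.

\subsection{Behavior of the iterates}
\begin{theorem}\label{thm:pmm}
Consider Algorithm~\ref{alg:1} with $\tau_k=c_k$ and parameters satisfying \eqref{param}. Let $\Phi$ be the expansion of $T_L$ given by Theorem~\ref{thm:main}, with $d=n+m$.
\begin{enumerate}\renewcommand{\labelenumi}{(\roman{enumi})}
\item We have $(x_k,\lambda_k)=\Phi(t_k)+O(1)$.
\item Each of the sequences $\{x_k\}$ and $\{\lambda_k\}$ either is bounded or tends to infinity with a limiting direction. The alternative and the direction do not depend on the initial point, the parameters or the errors.
\item Suppose that the solution set of \eqref{min} is nonempty and bounded and that $L$ has no saddle point. Then $\{x_k\}$ is bounded, and $t_k^{-\alpha}\lambda_k\to e$ for a rational $\alpha\in(0,1/2)$. The limit satisfies
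\begin{equation}\label{cert}
 E^\top e=0,\qquad(e,y)\le0\ \text{ for all }y\in\dom\phi,\qquad(e,y)<0\ \text{ for some }y\in\dom\phi .
\end{equation}
\end{enumerate}
\end{theorem}

The conditions \eqref{cert} certify that the range of $E$ misses the relative interior of $\dom\phi$. In the language of conic programming, the normalized multipliers converge to a facial reduction direction.

We need two estimates, which will be used again in Section~\ref{sec:rule}.

\begin{lemma}\label{lem:energy}
Let $x^*$ be a solution of \eqref{min}. The iterates of Algorithm~\ref{alg:1} satisfy
\begin{equation}\label{energy}
 F_{c_k}(x_{k+1})-F^*+\frac{\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2}{2\tau_k}+\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2c_k}\le\frac{\epsilon_k}{\tau_k}\|x_{k+1}-x^*\|.
\end{equation}
Moreover, there exists $\kappa>0$ such that, for all large $c$,
\begin{equation}\label{loj}
 F_c(x)\ge F^*-c^{-\kappa}(1+\|x-x^*\|^2)\qquad\text{for all }x\in\R^n .
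\end{equation}
\end{lemma}

\begin{proof}
By convexity and \eqref{kkt},
\begin{equation*}
 F^*\ge f(x_{k+1})+\phi(y_{k+1})+\Big(g_k-\frac{x_{k+1}-x_k}{\tau_k},\,x^*-x_{k+1}\Big)+(\lambda_{k+1},Ex_{k+1}-y_{k+1}).
\end{equation*}
The last term equals $(\|\lambda_{k+1}\|^2-\|\lambda_k\|^2)/(2c_k)+\frac{c_k}2\|Ex_{k+1}-y_{k+1}\|^2$. Now \eqref{energy} follows from the definition of $\phi_{c_k}$ and the inequality $2(x_{k+1}-x_k,x_{k+1}-x^*)\ge\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2$.

For $c\ge1$, the continuous functions $(F^*-F_c(x))_+/(1+\|x-x^*\|^2)$ vanish at infinity, because $F_1$ has an affine minorant. They decrease pointwise to zero as $c\to\infty$, and hence uniformly by Dini's theorem. Their supremum over $x$ is a semialgebraic function of $c$ that tends to zero. It therefore has negative degree, which gives \eqref{loj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pmm}]
Assertion (i) is Theorem~\ref{thm:main}(i). Each of the two blocks of $\Phi$ either vanishes or has a dominant term $(\log_jt)^\alpha e$, which gives (ii).

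For (iii), fix a solution $x^*$ and a sphere centered at $x^*$ that strictly encloses the solution set. By compactness, for all large $c$ we have $F_c>F^*\ge F_c(x^*)$ on this sphere. By convexity, $F_c$ is then coercive and attains its minimum inside the sphere. Thus $\min F_c\to F^*$ by \eqref{loj}.

Since $\Phi$ does not depend on the parameters, we may examine it with the exact iteration and a large constant $c_k=c$. Summing \eqref{energy} gives
\begin{equation*}
 \|z_k-(x^*,0)\|^2\le\|z_0-(x^*,0)\|^2+2c\sum_{j=1}^k\big(F^*-F_c(x_j)\big).
\end{equation*}
This excludes $\|x_k\|\to\infty$, so the primal block of $\Phi$ vanishes. It also gives $\limsup_{t\to\infty}\|\Phi(t)\|^2/t\le2(F^*-\min F_c)$. Letting $c\to\infty$, we obtain $\Phi(t)=o(\sqrt t)$. By Theorem~\ref{thm:main}(iii), the leading term of $\Phi$ is therefore $t^\alpha(0,e)$ with $e\ne0$ and $0<\alpha<1/2$.

It remains to prove \eqref{cert}, for which we keep $c_k=c$. By \eqref{kkt}, $E^\top\lambda_k$ is bounded, so $E^\top e=0$. By (i), $y_k=Ex_k-(\lambda_k-\lambda_{k-1})/c$ is bounded, and so $\phi(y_k)$ is bounded below. For $y\in\dom\phi$, we divide the inequality $(\lambda_k,y-y_k)\le\phi(y)-\phi(y_k)$ by $t_k^\alpha$ and obtain
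\begin{equation*}
 (e,y)\le\liminf_{k\to\infty}(e,y_k)=\liminf_{k\to\infty}(e,\lambda_{k-1}-\lambda_k)/c\le0 .
\end{equation*}
The last inequality holds because $(e,\lambda_k)\to+\infty$. For the same reason, $(e,y_k)<0$ for some $k$, and $y_k\in\dom\phi$.
\end{proof}

\subsection{Oscillation of the primal iterates}
We denote coordinates by superscripts. Let
\begin{equation*}
 C=\operatorname{conv}\{(\sigma,u,u^2,\sigma u^3)\mid\sigma=\pm1,\ 0\le u\le1\}\subset\R^4 .
\end{equation*}
For $a>0$, we consider the problem
\begin{equation}\label{socp}
 \min_{x\in\R^2}\ -2a\,x^{(2)}\quad\text{subject to}\quad(x^{(1)},x^{(2)},0,0)\in C .
\end{equation}
It has the form \eqref{min}, with $f$ linear, $Ex=(x^{(1)},x^{(2)},0,0)$, and $\phi$ the indicator function of $C$. The feasible set is $[-1,1]\times\{0\}$, and all its points are optimal. The dual objective at $\lambda=(0,2a,-\mu,0)$ is at least $-a^2/\mu$ for every $\mu>0$, so there is no duality gap.

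The moments of orders $0$ to $3$ of a measure on $[0,1]$ are characterized by two $2\times2$ linear matrix inequalities \cite[Ch.~10]{Schm}. Using one measure for each sign $\sigma$, we see that $C$ is second-order cone representable.

\begin{theorem}\label{thm:osc}
There is an absolute constant $M$ with the following property. Let $0<a\le10^{-3}$, and apply Algorithm~\ref{alg:1} to \eqref{socp} with $\tau_k=c_k$ and parameters satisfying \eqref{param}. Let $\bar z$ be the point with $x=(1,0)$ and $\lambda=0$. Then, for all $k$,
\begin{equation}\label{osc}
 \Big|x_k^{(1)}-\cos\Big(\frac a3\log(1+at_k)\Big)\Big|\le M(1+\bar c)a^{1/3}+\|z_0-\bar z\|+\sum_{j=0}^\infty\epsilon_j .
\end{equation}
In particular, $\{x_k\}$ does not converge if the right-hand side is less than one.
\end{theorem}

For small $a$, the exact method thus fails to converge even when it starts at an optimal solution with zero multiplier. The failure persists for an open set of initial points.

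\begin{proof}
We construct a curve in the graph of $T_L$ and apply \eqref{compare}. All constants implied by $O(\cdot)$ are absolute. For $t\ge1/a$, put
\begin{equation*}
 b=\Big(\frac a{3t}\Big)^{1/3},\qquad\mu=\frac ab,\qquad\vartheta=\frac a3\log(at),\qquad\xi=\cos\vartheta,\qquad\nu=\sin\vartheta,\qquad\zeta=\frac{\nu b^2}a .
\end{equation*}
Then
\begin{equation}\label{ode}
 \dot\xi=-\nu b^3,\qquad\dot\mu=b^2,\qquad\dot\nu=\xi b^3 .
\end{equation}
We also have $b\le a^{2/3}$, $|\zeta|\le b^2/a\le a^{1/3}\le1/10$, and $|\nu|\le\vartheta\le a(at)^{1/3}\le a^{2/3}\mu$.

By the last bound, $\chi_\sigma(u)=2au-\mu u^2-\sigma\nu u^3$ is strictly concave on $[0,1]$ for $\sigma=\pm1$. Since $\chi_\sigma(bU)=ab(2U-U^2-\sigma\zeta U^3)$, its maximizer is $u_\sigma=bU(\sigma\zeta)\in(0,1)$ and its maximum is $abH(\sigma\zeta)$, where
\begin{equation*}
 U(s)=\frac2{1+\sqrt{1+6s}}=1+O(s),\qquad H(s)=2U(s)-U(s)^2-sU(s)^3=1-s+O(s^2).
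\end{equation*}
Both functions are smooth on $[-1/10,1/10]$. Define
\begin{equation*}
 h=\frac{ab}2\big(H(-\zeta)-H(\zeta)\big),\qquad\lambda=(h,2a,-\mu,-\nu),\qquad y=\sum_{\sigma=\pm1}\frac{1+\sigma\xi}2\,(\sigma,u_\sigma,u_\sigma^2,\sigma u_\sigma^3).
\end{equation*}
The maximum of $(\lambda,\cdot)$ on the arc with sign $\sigma$ is $\sigma h+abH(\sigma\zeta)$. By the choice of $h$, it is the same for both signs. Hence $y$ maximizes $(\lambda,\cdot)$ on $C$, that is, $y\in\partial\phi^*(\lambda)$. Since $y^{(1)}=\xi$, the vectors
\begin{equation*}
 \hat z=(\xi,\,y^{(2)};\ h,\,2a,\,-\mu,\,-\nu),\qquad\hat v=(h,\,0;\ 0,\,0,\,y^{(3)},\,y^{(4)})
\end{equation*}
satisfy $\hat v\in T_L(\hat z)$.

Put $V=(\nu b^3,0;\,0,0,b^2,\xi b^3)$. We have
\begin{equation*}
 h=\nu b^3+O(b^5/a),\qquad y^{(3)}=b^2+O(b^4/a),\qquad y^{(4)}=\xi b^3+O(b^5/a),
\end{equation*}
and $b^4/a\le t^{-4/3}$. Furthermore, $\dot b=-b/(3t)$, and $\dot\xi$, $\dot\nu$ and $\dot\zeta$ are $O(1/t)$. Therefore the derivatives of $h$, $y^{(2)}$, $y^{(3)}$, $y^{(4)}$ and $V$ are all $O(b/t)=O(t^{-4/3})$. Together with \eqref{ode}, this gives
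\begin{equation*}
 \hat v=V+O(t^{-4/3}),\qquad\frac{d\hat z}{dt}=-V+O(t^{-4/3}),\qquad\dot V=O(t^{-4/3}).
\end{equation*}
With $s_k=1/a+t_k$, it follows that
\begin{equation*}
 \sum_{k=0}^\infty\|\hat z(s_{k+1})-\hat z(s_k)+c_k\hat v(s_{k+1})\|=O\Big((1+\bar c)\int_{1/a}^\infty t^{-4/3}\,dt\Big)=O\big((1+\bar c)a^{1/3}\big).
\end{equation*}
Finally, $\hat z(s_0)=\bar z+O(a^{1/3})$. Summing \eqref{compare} and taking the first coordinate proves \eqref{osc}.

The argument of the cosine in \eqref{osc} tends to infinity, and its increments tend to zero. The cosine therefore has both $1$ and $-1$ as cluster points, which proves the last assertion.
\end{proof}

\begin{remark}
The example also applies to Douglas--Rachford splitting. Let $\Pi_C$ and $\Pi$ be the projections onto $C$ and onto the range of $E$. The Douglas--Rachford map for \eqref{socp} with unit step is the nonexpansive map
\begin{equation*}
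 N(w)=w-\Pi_C(w)+\Pi(2\Pi_C(w)-w)+(0,2a,0,0).
\end{equation*}
For $\hat w=y+\lambda$ we have $\Pi_C(\hat w)=y$ and $\hat w-N(\hat w)=(h,0,y^{(3)},y^{(4)})$. The estimates above give $\hat w(t+1)-N(\hat w(t))=O(t^{-4/3})$. For $w_0=(1,0,0,0)$, the primal iterates $\Pi_C(N^k(w_0))$ therefore stay within $O(a^{1/3})$ of $y(1/a+k)$. They do not converge when $a$ is small.
\end{remark}

\subsection{A parameter rule that restores convergence}\label{sec:rule}
The oscillation disappears when the penalty grows and the proximal weight is held fixed.

\begin{theorem}\label{thm:rule}
In Algorithm~\ref{alg:1}, let $\tau_k=\tau>0$ be constant, and let $\{c_k\}$ be nondecreasing with $\log c_k/\log k\to\infty$. If \eqref{min} has a solution, then $\{x_k\}$ converges to a solution from every initial point.
\end{theorem}

The solution set may be unbounded, and a duality gap is allowed. Any geometric growth of $c_k$ is sufficient, and so is $c_k=(k+1)^{\log(k+1)}$.

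\begin{proof}
Fix a solution $x^*$, and put $\Lambda_k=\|\lambda_k\|^2/(2c_k)$ and $V_k=\|x_k-x^*\|^2/(2\tau)+\Lambda_k$. For large $k$, Lemma~\ref{lem:energy} gives
\begin{equation*}
 V_{k+1}-V_k+\Big(\frac{c_{k+1}}{c_k}-1\Big)\Lambda_{k+1}+\big(F_{c_k}(x_{k+1})-F^*\big)_+\le\Big(c_k^{-\kappa}+\frac{\epsilon_k}\tau\Big)(1+2\tau V_{k+1}).
\end{equation*}
The first factor on the right is summable. Hence $\{V_k\}$ is bounded and converges, and the last two terms on the left are summable.

Since $c_k\to\infty$, we have $\sum_k(c_{k+1}/c_k-1)=\infty$. There is therefore a subsequence along which $\Lambda_k\to0$ and $x_k$ converges to some $\bar x$. For each fixed $c$,
\begin{equation*}
 F_c(\bar x)\le\limsup_{k\to\infty}F_{c_k}(x_{k+1})\le F^* .
\end{equation*}
Letting $c\to\infty$ shows that $\bar x$ is a solution. We now repeat the argument with $x^*=\bar x$. The corresponding sequence $\{V_k\}$ converges and has a subsequence tending to zero. Thus $x_k\to\bar x$.
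\end{proof}

\section*{Conclusion}
We have shown that the proximal point algorithm for a semialgebraic operator follows, up to a bounded remainder, a finite expansion in rational powers of time and of its iterated logarithms. This describes the proximal method of multipliers on every semialgebraic convex problem, whether or not a saddle point exists. We have also shown that the proximal term alone does not make the primal iterates converge, and that a growing penalty with a fixed proximal weight does.

Two questions remain open. The first is to describe the bounded remainder. In the Euclidean case, Theorem~\ref{thm:osc} suggests a finite sum of rotations whose phases have expansions of the same kind. The second is the behavior of the method when $\tau_k=c_k$ is unbounded, which is not covered by our results.

\end{document}
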